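# Maximum Likelihood Without a Dominating Measure: An Exact Criterion for Consistency in Classes That Admit Averaging, with Applications

Claude

*Autonomous unpublished manuscript*

## Summary

We treat likelihoods that are densities on one part of the sample space and point masses on the rest. The class need not be dominated, and the true distribution may have likelihood zero.

The almost sure set of limits of the approximate maximum likelihood estimates is identified for two kinds of class. In the first, nearby members can be averaged at small cost and an envelope condition holds. The second consists of convex classes with a nondegenerate likelihood whose density part satisfies a Glivenko–Cantelli condition. In each case a necessary and sufficient condition for consistency results. Examples follow.

## Introduction

A restriction on the graph of a distribution function often permits a jump at every point. No σ-finite measure then dominates the class, and the generalized maximum likelihood estimate of Kiefer and Wolfowitz [8] maximizes $\prod G\{X_i\}$. We ask when such an estimate is consistent, and where it goes when it is not.

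Crawford [4] states a consistency theorem for weakly compact classes of distribution functions, assuming domination, separability and a locally integrable envelope. His theorem needs a further hypothesis: Example 1 gives a counterexample and a repair. The repaired theorem is of the type of Wald [18].

Later work relaxed the integrability and continuity requirements. We mention Perlman [12], Wang [19] and, for convex classes, Pfanzagl [13], van de Geer [15], and van der Vaart and Wellner [17]. These authors compare the estimate with the true density, or with a mixture or perturbation involving it. That comparison gives nothing when the true distribution is continuous and the likelihood is a point mass.

In this situation the estimate can be inconsistent even in a compact convex class. Its limit has been found for star-shaped distributions [1, pp. 255–258], for increasing failure rate averages [3], and for interval censored data with continuous marks [11]. Each of these analyses starts from a formula for the estimate. We know of no earlier general criterion.

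The criterion given here uses only the part of each candidate that the likelihood can see: its atoms on the sample and its density part.

- Theorem 1 finds the limit set under an envelope condition and a local averaging condition. It contains the repaired theorem of [4], removes domination, and gives a condition that is necessary as well as sufficient.
- Theorem 2 does the same for convex classes, with no envelope or continuity condition. It assumes a nondegenerate likelihood and a Glivenko–Cantelli condition on the density part. It contains the dominated convex theorem of [15, 17].

For the pure point-mass likelihood, Theorem 2 applies to every convex Borel class that contains the true law $F$ and allows an atom at $F$-almost every point. If $F$ is continuous, the estimates in such a class merge with the empirical distribution in total variation if and only if

$$\sup_G\ \sum_{i\ge1}\phi(X_i)\,G\{X_i\}\ \ge\ \int\phi\,dF\quad\text{a.s.}$$

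for each bounded Borel $\phi\ge0$.

Our limit sets refer to all estimates that come within a factor $e^{-o(n)}$ of the maximum. If the limit set has several points, exact maximizers need not reach them all.

## Notation

Let $X_1,X_2,\dots$ be independent with law $F$ on a standard Borel space $\mathcal X$, and let $F_n$ be the empirical measure. We write $\nu\phi=\int\phi\,d\nu$, and "a.e." refers to $F$.

The *candidates* $\theta$ form a standard Borel space. Each has a likelihood $\ell_\theta(x)\in[0,\infty)$, Borel in $(\theta,x)$, and determines a point $G_\theta$ of a compact metric space $\mathcal G$. The map $\theta\mapsto G_\theta$ is Borel, has dense range, and may be many to one. Usually $\mathcal G$ is the weak closure of a class of distributions.

The letters $U,V$ denote nonempty open subsets of $\mathcal G$, and $\theta\in V$ means $G_\theta\in V$. An *average from $V$* is a finite convex combination of the $\ell_\theta$ with $\theta\in V$. Put
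$$s(x,V)=\sup_{\theta\in V}\ell_\theta(x).$$
Suprema of this kind are universally measurable.

The sample space is split into Borel sets $A$ and $B$, on which the likelihood acts as a point mass and as a density, respectively. Define
$$u_{n,\theta}=(n1_A+1_B)\,\ell_\theta,\qquad L_n(\theta)=F_n\log u_{n,\theta},\qquad Q_n=1_AF_n+1_BF .$$
Thus $L_n$ differs from the mean log likelihood by a term free of $\theta$.

On a given sample path, $(\theta_n)$ is an *M.L. sequence* if $L_n(\theta_n)$ is eventually finite and $\sup L_n-L_n(\theta_n)\to0$. This includes the estimates of [4]. A nonrandom set $\mathcal M\subset\mathcal G$ is the *limit set* if the following hold with probability 1:

- M.L. sequences exist, and for each of them all cluster points of $G_{\theta_n}$ lie in $\mathcal M$.
- Every point of $\mathcal M$ is the limit of $G_{\theta_n}$ for some M.L. sequence.

Maximum likelihood is *consistent* for $G_0$ if its limit set is $\{G_0\}$.

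The *visible part* of a candidate is the random measure
$$\tau_\theta=\sum_{i\ge1:\,X_i\in A}\ell_\theta(X_i)\,\delta_{X_i}+1_B\,\ell_\theta\,F .$$
Stopping the sum at $n$ gives $\tau^n_\theta=u_{n,\theta}Q_n$.

A *test function* is a Borel map $\phi:\mathcal X\to[0,\infty)$. By the Hewitt–Savage law,
$$\sigma_V(\phi)=\sup_{\theta\in V}\tau_\theta\phi$$
is almost surely constant, and we use the same symbol for the constant. Define
$$\mathcal R_V=\{r\ge0:\ F(r\phi)\le\sigma_V(\phi)\text{ for every test function }\phi\}.$$
By monotone convergence, bounded test functions suffice. The set $\mathcal R_V$ is convex and increases with $V$. It contains $1_B\ell_\theta$ for each $\theta\in V$. It also contains $1_As(\cdot,V)$, as one sees by keeping only the term $i=1$ of $\tau_\theta$ and taking expectations.

**Condition 1.** $m=\sigma_{\mathcal G}(1)$ is finite.

This is automatic in the following *standard case*. The $G_\theta$ are probability measures on $\mathcal X$, and $F$ is one of them. On a Borel set $D$, possibly empty, they have densities with respect to a σ-finite measure. The likelihood is the density on $D$ and is $G_\theta\{x\}$ off $D$.

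In this case let $B$ consist of $D$ and the atoms of $F$. On $B$, divide all likelihoods by that of $F$, ignoring the $F$-null set where it vanishes. The observations in $A$ are almost surely distinct. Hence $\tau^n_\theta$ is the restriction of $G_\theta$ to a set that carries $Q_n$, and $m\le1$.

Theorem 1 uses the next two conditions.

**Condition 2.** The function $\log^+s(\cdot,\mathcal G)$ is integrable on $B$. For each $V$, the function $\log^-s(\cdot,V)$ is integrable on $A$.

Under Conditions 1 and 2, put
$$\alpha_V=\sup_{r\in\mathcal R_V}\int_A\log r\,dF,\qquad \beta_V=\int_B\log s(x,V)\,dF .$$
Let $\alpha(G)$ and $\beta(G)$ be their infima over $V\ni G$, and set
$$\Lambda(G)=\alpha(G)+\beta(G)=\inf_{V\ni G}(\alpha_V+\beta_V).$$
This function is upper semicontinuous and bounded above.

**Condition 3.** Let $\Lambda(G)>-\infty$, $U\ni G$ and $\varepsilon>0$. Then there are $V\ni G$ and a Borel $h\ge0$, with $\log h$ integrable and $F\log h>\beta(G)-\varepsilon$, such that for each average $\bar\ell$ from $V$ some $\theta\in U$ satisfies
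$$\ell_\theta\ge h\bar\ell\ \text{ on }A,\qquad \ell_\theta\ge h\ \text{ on }B .$$

If $A$ is empty, this asks only for candidates near $G$ whose expected log likelihood is nearly $\beta(G)$. If $B$ is empty, it says that nearby candidates can be averaged with little loss.

Theorem 2 uses the following two conditions instead.

**Condition 4.** $\mathcal G$ is a convex subset of a locally convex space. For any finite convex combination there is a candidate $\theta$ with $G_\theta=\sum w_jG_{\theta_j}$ and $\ell_\theta\ge\sum w_j\ell_{\theta_j}$.

**Condition 5.** We have $0<s(\cdot,\mathcal G)<\infty$ a.e., some $\ell_\theta$ is positive a.e. on $B$, and
$$\sup_\theta\Big|(F_n-F)\Big(1_B\frac{\ell_\theta}{1+\ell_\theta}\Big)\Big|\to0\quad\text{a.s.}$$

The last requirement always holds when $B$ is countable. It implies that, for Borel $w:\mathcal X\to(0,\infty)$ and continuous $\Psi:[0,\infty]\to\mathbb R$,
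$$\sup_\theta\big|(F_n-Q_n)\Psi(w\,u_{n,\theta})\big|\to0\quad\text{a.s.}\tag{1}$$
Indeed, a continuous function of finitely many Glivenko–Cantelli classes is a Glivenko–Cantelli class if it has an integrable envelope [17, Theorem 3]. This handles the set $B\cap\{1/N\le w\le N\}$. The rest of $B$ has small probability for large $N$, and $\Psi$ is bounded.

## Main Theorems and Lemmas

The first lemma is the central step. The definition of $\mathcal R_V$ allows a different candidate for each test function, and that candidate may charge only a few observations. We show that a single average then serves nearly all the observations at once.

**Lemma 1.** Assume Condition 1.

(i) For every test function, $\sigma_V(\phi)=\sup\{F(r\phi):r\in\mathcal R_V\}$.

(ii) Let $r\in\mathcal R_V$. With probability 1 there are averages $\bar\ell_n$ from $V$ such that $\bar u_n=(n1_A+1_B)\bar\ell_n$ satisfies $Q_n(r-\bar u_n)^+\to0$.

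*Proof.* A *rule* is a Borel map $T$ from some $\mathcal X^k$, $k\ge2$, to the candidates in $V$. Put
$$\kappa_x(y_1,\dots,y_{k-1})=\sum_{j=1}^k\ell_{T(y_1,\dots,y_{j-1},x,y_j,\dots,y_{k-1})}(x),$$
$$r_T(x)=\begin{cases}E\,\kappa_x(X_1,\dots,X_{k-1}),&x\in A,\\ E\,\ell_{T(X_1,\dots,X_k)}(x),&x\in B.\end{cases}$$
By Fubini's theorem,
$$F(r_T\phi)=E\,\tau^k_{T(X_1,\dots,X_k)}\phi\le\sigma_V(\phi),$$
so $r_T\in\mathcal R_V$.

Let $\phi$ be bounded. Then $\sup_{\theta\in V}\tau_\theta^k\phi$ increases almost surely to the finite constant $\sigma_V(\phi)$. A jointly Borel function on a product of standard Borel spaces has a universally measurable $\varepsilon$-maximizer wherever its supremum is finite [2, Proposition 7.50]. After a change on a null set, such a maximizer is a rule. Therefore
$$\sup_TF(r_T\phi)=\sigma_V(\phi).\tag{2}$$
This proves (i) for bounded $\phi$. Monotone convergence gives the general case.

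Let $\mathcal K$ be the closure in $L^1(F)$ of the set of integrable functions lying below some convex combination of the $r_T$. We claim that $\mathcal R_V\subset\mathcal K$. Otherwise the Hahn–Banach theorem gives $r\in\mathcal R_V$ and a bounded $\phi$ with
$$F(r\phi)>\sup_{q\in\mathcal K}F(q\phi).$$
Since $\mathcal K$ is closed under subtraction of nonnegative integrable functions, $\phi\ge0$ a.e. Then (2) gives $F(r\phi)>\sigma_V(\phi)$, a contradiction.

We next prove (ii) for $r=r_T$. Let $\bar\ell_n$ be the mean of $\ell_{T(X_{i_1},\dots,X_{i_k})}$ over all ordered $k$-tuples of distinct indices not exceeding $n$.

A given index $i$ occupies a given position in a fraction $1/n$ of the tuples. Dropping the tuples that omit $i$, we obtain $n\bar\ell_n(X_i)\ge W_{n,i}$, where $W_{n,i}$ is the U-statistic with kernel $\kappa_{X_i}$ formed from the other $n-1$ observations. For a.e. $x\in A$ this kernel lies in $[0,km]$. Hoeffding's inequality for U-statistics [6, Section 5], applied conditionally on $X_i$, gives
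$$P\{X_i\in A,\ W_{n,i}\le r_T(X_i)-t\}\le\exp\Big(-\frac{2t^2}{k^2m^2}\Big\lfloor\frac{n-1}{k-1}\Big\rfloor\Big).$$
(The case $m=0$ is trivial.) Summing over $i\le n$ and using the Borel–Cantelli lemma, we get $F_n[1_A(r_T-n\bar\ell_n)^+]\to0$ almost surely.

On $B$, the strong law for U-statistics and Fubini's theorem show that, with probability 1, $\bar\ell_n\to r_T$ a.e. Dominated convergence gives $F[1_B(r_T-\bar\ell_n)^+]\to0$. This proves (ii) for $r_T$, and hence for convex combinations of the $r_T$.

Finally, let $r\in\mathcal R_V$ and $\varepsilon>0$. By the claim, some such combination $\bar r$ has $F(r-\bar r)^+<\varepsilon$. By the strong law, the averages constructed for $\bar r$ satisfy $\limsup Q_n(r-\bar u_n)^+<\varepsilon$. Take $\varepsilon=1/j$ and let $j$ grow slowly enough along the sample path. ∎

**Lemma 2.** Assume Condition 1. Let $F(C)>0$, and suppose that some member of $\mathcal R_V$ is positive a.e. on $C$. Then there is $r^*\in\mathcal R_V$, positive on $C$, with
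$$\sigma_V(1_C/r^*)\le F(C).$$
It is unique on $C$ up to null sets.

*Proof.* We use the following result [7, Theorem 1.1(4)]. A nonempty convex set of nonnegative random variables, closed and bounded in probability, has a unique element $r^*$ such that $E(r/r^*)\le1$ for all its elements $r$. Here $0/0=1$, and $a/0=\infty$ for $a>0$.

The restrictions to $C$ of the members of $\mathcal R_V$ form such a set under $F(\cdot\mid C)$. It is bounded by Condition 1 and closed by Fatou's lemma. Since one member is positive, so is $r^*$. By Lemma 1(i), the property defining $r^*$ is equivalent to the stated inequality. ∎

**Theorem 1.** Assume Conditions 1, 2 and 3, and suppose $\max\Lambda>-\infty$. Then $\sup L_n\to\max\Lambda$ almost surely, and the limit set is the set of maximizers of $\Lambda$. In particular, maximum likelihood is consistent for $G_0$ if and only if $G_0$ is the only maximizer.

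*Proof.* Fix a countable base of $\mathcal G$. For each $V$, let $r_V$ be given by Lemma 2 with $C=A$. The lemma applies because $1_As(\cdot,V)\in\mathcal R_V$. If $F(A)=0$, omit all terms on $A$ below.

*Upper bound.* On $A$, for $z\ge0$,
$$\log z\le\log r_V+z/r_V-1.\tag{3}$$
Taking $z=s(\cdot,V)$, and recalling that $Fr_V\le m$, shows that $\log r_V$ is integrable on $A$. Taking $z=r\in\mathcal R_V$ shows that $\alpha_V=\int_A\log r_V\,dF$. Taking $z=u_{n,\theta}$ with $\theta\in V$ gives
$$L_n(\theta)\le F_n(1_A\log r_V)+\tau_\theta(1_A/r_V)-F_n(A)+F_n\big(1_B\log s(\cdot,V)\big).$$
By Lemma 2 and the strong law, $\limsup_n\sup_{\theta\in V}L_n(\theta)\le\alpha_V+\beta_V$ almost surely. Taking finite covers by basic sets, we find that with probability 1, for every closed $K\subset\mathcal G$,
$$\limsup_n\ \sup_{G_\theta\in K}L_n(\theta)\le\max_K\Lambda .\tag{4}$$

*Lower bound.* Let $G,U,\varepsilon,V,h$ be as in Condition 3, and let $\bar\ell_n$ be given by Lemma 1(ii) for $r_V$. The logarithm is sensitive to even one badly served observation, so we add a correction. Choose $\theta^i\in V$ with $\ell_{\theta^i}(X_i)\ge s(X_i,V)/2$ whenever $X_i\in A$, and arbitrarily otherwise. For $0<t<1$ set
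$$\tilde\ell_n=(1-t)\bar\ell_n+\frac tn\sum_{i\le n}\ell_{\theta^i}.$$

Let $I_n$ be the set of $i\le n$ with $X_i\in A$ and $n\bar\ell_n(X_i)<(1-t)r_V(X_i)$. For each $\delta>0$,
$$\frac{|I_n|}n\le F_n\big(A\cap\{r_V<\delta\}\big)+\frac{Q_n(r_V-\bar u_n)^+}{t\delta}.$$
Hence $|I_n|/n\to0$.

At every observation in $A$ we have $n\tilde\ell_n\ge t\,s(\cdot,V)/2$. At those with index outside $I_n$ we also have $n\tilde\ell_n\ge(1-t)^2r_V$. Consequently
$$F_n\big(1_A\log (n\tilde\ell_n)\big)\ge F_n(1_A\log r_V)+2\log(1-t)-\frac1n\sum_{i\in I_n}\Big|\log\frac{t\,s(X_i,V)}{2r_V(X_i)}\Big| .$$
The function in the last sum is integrable on $A$. Truncating it and applying the strong law shows that the last term tends to zero.

Applying Condition 3 to $\tilde\ell_n$ now gives
$$\liminf_n\sup_{\theta\in U}L_n(\theta)\ge\alpha_V+2\log(1-t)+F\log h\ge\Lambda(G)+2\log(1-t)-\varepsilon .$$
Countably many choices of $G,t,\varepsilon$ suffice to conclude that, with probability 1, for every basic $U$,
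$$\liminf_n\ \sup_{\theta\in U}L_n(\theta)\ge\sup_U\Lambda .\tag{5}$$

*Conclusion.* By (4) and (5), $\sup L_n\to\max\Lambda$. By (4), an M.L. sequence eventually leaves any closed set that contains no maximizer. If $G$ is a maximizer, apply (5) to basic neighborhoods shrinking to $G$. A diagonal choice gives an M.L. sequence converging to $G$. ∎

In a convex class the expected logarithms need not be finite, and $\Lambda$ can be dispensed with.

**Theorem 2.** Assume Conditions 1, 4 and 5. There is a positive $r^*\in\mathcal R_{\mathcal G}$, unique up to null sets, with $\sigma_{\mathcal G}(1/r^*)\le1$. With probability 1, every M.L. sequence satisfies
$$Q_n\big|u_{n,\theta_n}/r^*-1\big|\to0.\tag{6}$$
The limit set is
$$\mathcal M=\{G:\ r^*\in\mathcal R_V\text{ for every }V\ni G\}.$$
Thus maximum likelihood is consistent for $G_0$ if and only if, for each $G\ne G_0$, there are $V\ni G$ and a bounded test function $\phi$ with $\sigma_V(\phi)<F(r^*\phi)$.

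*Proof.* For a suitable $\theta$, the mean of $1_As(\cdot,\mathcal G)$ and $1_B\ell_\theta$ is a positive member of $\mathcal R_{\mathcal G}$. Lemma 2 with $C=\mathcal X$ gives $r^*$.

Dividing all likelihoods by $r^*$ divides each $\mathcal R_V$ by $r^*$. It preserves the M.L. sequences, Conditions 4 and 5, and (1). We may therefore assume that $r^*=1$ and $\sigma_{\mathcal G}(1)\le1$.

Condition 5 gives $\sup L_n<\infty$. Averaging candidates that are positive at the separate observations gives $\sup L_n>-\infty$. So M.L. sequences exist. Fix one, and write $u_n=u_{n,\theta_n}$. The null sets below do not depend on this choice.

*Proof of (6).* Lemma 1(ii), Condition 4 and (1) give candidates $\theta_n'$ such that $v_n=\min(u_{n,\theta'_n},1)$ satisfies $F_n(1-v_n)\to0$. Compare $\theta_n$ with the midpoint of $\theta_n$ and $\theta_n'$. Since $\log y\ge1-1/y$,
$$o(1)\ge F_n\log\frac{u_n+v_n}{2u_n}\ge F_n\frac{v_n-u_n}{v_n+u_n}\ge F_n\frac{1-u_n}{1+u_n}-2F_n(1-v_n).$$
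By (1), $Q_n[(1-u_n)/(1+u_n)]\le o(1)$. Also $Q_nu_n\le\tau_{\theta_n}1\le1$ and $Q_n1\to1$. Therefore
$$Q_n\frac{(u_n-1)^2}{1+u_n}=2Q_n\frac{1-u_n}{1+u_n}+Q_nu_n-Q_n1\le o(1).$$
Since $Q_n(1+u_n)$ is bounded, the Cauchy–Schwarz inequality gives (6).

*Cluster points lie in $\mathcal M$.* Fix a countable base. The basic sets $V$ with $1\notin\mathcal R_V$ cover the complement of $\mathcal M$. For each of them choose a bounded $\phi$ with $\sigma_V(\phi)<F\phi$. By (6),
$$\tau_{\theta_n}\phi\ge Q_n(u_n\phi)\to F\phi .$$
Hence $\theta_n\notin V$ for large $n$. By compactness, it follows also that $\mathcal M$ is nonempty.

*Every $G\in\mathcal M$ is a limit.* With probability 1, Lemma 1(ii) holds with $r=1$ for all basic $V$ such that $1\in\mathcal R_V$. By local convexity, each neighborhood of $G$ contains the convex hull of one of these sets. Condition 4, (1) and a diagonal choice therefore give candidates $\theta_n'$ with $G_{\theta_n'}\to G$ and $F_n(1-v_n)\to0$, where again $v_n=\min(u_{n,\theta_n'},1)$. By (6) and (1),
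$$d_n:=F_n(1-v_n/u_n)^+\le F_n(1-v_n)+F_n\min(|u_n-1|,1)\to0 .$$

Let $\theta_n''$ combine $\theta_n$ and $\theta_n'$ with weights $t_n=\max(d_n,1/n)$ and $1-t_n$. Then $G_{\theta_n''}\to G$. Concavity of the logarithm gives $\log(t+(1-t)y)\ge(1-y)^+\log t$ for $y\ge0$ and $0<t\le1$. Hence
$$L_n(\theta_n'')-L_n(\theta_n)\ge d_n\log t_n\to0,$$
and $(\theta_n'')$ is an M.L. sequence. ∎

**Corollary to Theorem 2.** In the standard case, suppose that the class, together with its likelihoods, is closed under finite mixtures, and that Condition 5 holds. The following are equivalent.

(a) For each bounded test function, $\sup_\theta\tau_\theta\phi\ge F\phi$ almost surely.

(b) With probability 1, M.L. sequences exist and all satisfy $\|G_{\theta_n}-Q_n\|\to0$ in total variation.

They imply that $G_{\theta_n}\phi\to F\phi$ almost surely for each bounded Borel $\phi$. On the line they imply uniform convergence of the distribution functions. If $D$ is empty, Condition 5 need not be assumed.

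*Proof.* Neither $r^*$ nor (6) depends on $\mathcal G$, so we may apply Theorem 2 with $\mathcal G$ collapsed to a point.

Statement (a) says that $1\in\mathcal R_{\mathcal G}$. Since $m\le1$, it gives $r^*=1$, and (6) becomes $\|\tau^n_{\theta_n}-Q_n\|\to0$. The probability measure $G_{\theta_n}$ dominates $\tau^n_{\theta_n}$ setwise, and $Q_n1\to1$. This gives (b).

Conversely, $\tau^n_\theta$ is the restriction of $G_\theta$ to a set carrying $Q_n$. So (b) gives $\tau^n_{\theta_n}\phi\to F\phi$, and hence (a). The convergence statements follow from the strong law and the Glivenko–Cantelli theorem applied to $Q_n$.

If $D$ is empty, then $B$ is countable and Condition 5 reduces to $s(\cdot,\mathcal G)>0$ a.e. This follows from (b), since M.L. sequences exist. It follows from (a) on taking for $\phi$ a Borel version of the indicator of $\{s(\cdot,\mathcal G)=0\}$. ∎

## Examples

**Example 1.** (Dominated classes; cf. [4].)

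*A counterexample.* Take all Borel densities on $[0,1]$ with values in $[0,2]$. Their distribution functions form a weakly compact dominated class. On every neighborhood the supremum of the densities is 2, and it is already attained by rational step densities. So the three conditions of [4] hold.

The density equal to 2 on $[0,\frac12]$ and at the observations, and zero elsewhere, maximizes the likelihood whatever $F$ may be. Thus Theorem 2 of [4] fails as stated. The error is in its Lemma 1, which passes from countably many sequences of sets with probabilities tending to zero to their union. This class is convex, so it also shows that the Glivenko–Cantelli requirement cannot simply be deleted from our Theorem 2.

*The repaired theorem.* Let $f$ be the true density. Add to the conditions of [4] that $F\log f>-\infty$, and that the supremum of the densities over $V$ decreases a.e. to a density $g$ of $G$ as $V$ shrinks to $G$.

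Take $A$ empty and divide the densities by $f$. Condition 1 is automatic. Condition 2 follows from the local envelopes by compactness, and Condition 3 holds with $h=g/f$. Monotone convergence gives $\Lambda(G)=F\log(g/f)$, which by Jensen's inequality has $F$ as its only maximizer. Theorem 1 gives consistency. With $A$ empty its proof needs measurability only of $s(\cdot,V)$, which the separability condition of [4] provides.

*Convex classes.* If $D=\mathcal X$, statement (a) of the corollary holds on taking the candidate $F$, and $Q_n=F$. The corollary then gives consistency in total variation, or equivalently in Hellinger distance. This is the Glivenko–Cantelli criterion of [15, 17].

**Example 2.** (A bound in the convex order.) Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and let $H$ be a known probability on it. The class consists of all probabilities $G$ on $\mathcal X$ with $G\psi\ge H\psi$ for every continuous convex $\psi$. The likelihood is $G\{x\}$. Let $F$ be any member with a Lebesgue density. We allow $F=H$, in which case every constraint is binding.

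*Consistency of the M.L.E.* We verify (a), with no need to compute the estimate. Let $C$ be the interior of the convex hull of the support of $F$. Since $F$ has a density, $F(C)=1$. By Strassen's theorem [14], there are $Y\sim H$ and $X\sim F$ with $E(X\mid Y)=Y$. As $C$ is convex, $H(C)=1$ also.

Fix a bounded test function $\phi$. Let $\phi_k(y)$ be the maximum of $\sum_{i\le k}w_i\phi(X_i)$ over probability vectors with $\sum w_iX_i=y$, and let it be zero if there is no such vector. Maximizing weights can be chosen Borel in $y$, by taking the first optimal basic solution. Spread the mass of $H$ at $y$ over the $X_i$ with these weights, and leave it in place where no weights exist. By Jensen's inequality the result is a member $G$ of the class, and $\tau_G\phi\ge H\phi_k$.

The convex hull of the infinite sample almost surely contains $C$. On $C$, the $\phi_k$ therefore increase to a bounded concave function $\hat\phi$, which is continuous there. The points $(X_i,\phi(X_i))$ are almost surely dense in the support of their law, and $\hat\phi(X_i)\ge\phi(X_i)$. By continuity, $\hat\phi\ge\phi$ a.e. Conditional Jensen's inequality now gives
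$$\sup_G\tau_G\phi\ge H\hat\phi\ge F\hat\phi\ge F\phi .$$
By the corollary, every M.L. sequence merges with $F_n$ in total variation.

**Example 3.** (A lower bound on the slope of the graph.) Let $b(x,y)$ be positive and twice continuously differentiable on $[0,1]\times[0,\infty)$, with $b$ and $b_y$ bounded. Let $\mathcal G$ consist of the subprobability measures $G$ on $[0,1]$ for which
$$\nu_G(dx)=G(dx)-b(x,G(x))\,dx$$
is nonnegative, where $G(x)=G[0,x]$. This class need not be convex. The likelihood is $G\{x\}=\nu_G\{x\}$.

Suppose that $F$ has a continuous density with $f(x)>b(x,F(x))$ on $[0,1]$. Take $A=[0,1]$. Since $\tau_G\le\nu_G$, Condition 1 holds.

*Verification of Conditions 2 and 3.* Each finite measure $\nu$ determines a unique solution of
$$G(x)=\nu[0,x]+\int_0^xb(t,G(t))\,dt .$$
By Gronwall's inequality and bounded convergence, this correspondence is a homeomorphism for the weak topologies. The difference of two solutions satisfies a linear equation with a bounded coefficient $c$, so that
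$$G_1(1)-G_2(1)=\int\exp\Big(\int_t^1c\Big)\,(\nu_1-\nu_2)(dt).$$
Hence the total mass of $G$ is strictly increasing in $\nu$.

We may thus identify $\mathcal G$ with the compact set $N=\{\nu:G(1)\le1\}$. For $\nu\in N$ and $0<t<1$, the measure $(1-t)\nu$ is interior to $N$ among the finite nonnegative measures. For $\nu=0$ this uses $\nu_F\ne0$.

Every $V$ therefore contains an interior point $\nu$. It then contains $\nu+a\delta_x$ for some $a>0$ and all $x$, which gives Condition 2. For Condition 3, choose $t$ small and a convex neighborhood $W$ of $\nu$ with $(1-t)W\subset U$. Then take $V=W\cap N$ and $h=1-t$.

*Computation of the limit.* Write $\nu=rF+\nu^s$ with $\nu^s$ singular, and let $V\ni\nu$. For small $t$, the measures $(1-t)(rF_n+\nu^s)$ almost surely lie in $V$ for large $n$. Letting $t\to0$ shows that $r\in\mathcal R_V$, so $\Lambda(\nu)\ge F\log r$.

Conversely, for continuous $\phi>0$ and $r'\in\mathcal R_V$,
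$$F\log r'\le F(r'\phi)-1-F\log\phi\le\sup_{\nu'\in V}\nu'\phi-1-F\log\phi .$$
Shrink $V$ to $\nu$. The Donsker–Varadhan formula [5, Lemma 1.4.3] states, equivalently, that the infimum of $\nu\phi-1-F\log\phi$ over such $\phi$ is $F\log r$. Thus, if $g$ is the density of the absolutely continuous part of $G$,
$$\Lambda(G)=\int_0^1f(x)\log\frac{g(x)-b(x,G(x))}{f(x)}\,dx .$$
Since $\Lambda(F)$ is finite, Theorem 1 shows that the limit set is the set of maximizers of this functional.

*Inconsistency of the M.L.E.* Suppose that $F$ is a maximizer, and put $q=f/(f-b(x,F))>1$. Perturb the distribution function by $t\eta$, where $\eta$ is smooth and vanishes at 0 and 1. Differentiating at $t=0$ gives $\int q(\eta'-b_y\eta)\,dx=0$. Hence
$$q'=-b_y(x,F)\,q,\qquad F'=\frac{q}{q-1}\,b(x,F),\qquad F(0)=0 .$$
These equations determine $F$ from the single number $q(0)$. So, with the exception of at most a one-parameter family of the laws $F$ considered here, every M.L. sequence almost surely stays away from $F$.

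**Other examples.** The star-shaped distributions on $[0,1]$ are the laws of $\max(T,Z)$, where $Z$ is uniform and $T$ is independent with an arbitrary law $\pi$. The likelihood is $x\,\pi\{x\}$. For continuous $F$ we have $\sigma_{\mathcal G}(\phi)=\operatorname{ess\,sup}x\phi(x)$, so $r^*(x)=x$. Then (6) gives $\|\pi_n-F_n\|\to0$, and the estimate tends to $xF(x)$. This agrees with the known inconsistency [1].

For the symmetric distributions on $[-1,1]$ and continuous symmetric $F$, we have $\sigma_{\mathcal G}(\phi)=\frac12\operatorname{ess\,sup}\phi$, so $r^*=\frac12$. By (6) and symmetry, the estimate merges with the symmetrized empirical measure. It is consistent although (a) fails. The exact criterion for weak consistency is therefore that of Theorem 2, and (a) characterizes the stronger property (b).

Finally, both kinds of likelihood occur when exact and indirect observations are combined (cf. [16]). Let $T$ have an unknown law $\pi$. Given $T=t$, we observe $t$ with known probability $p(t)>0$. Otherwise we observe a point of a separate space $D$, with a known bounded subdensity $k(t,\cdot)$. For the candidate $\pi=\delta_t$, where $t$ is an exact observation, $\tau_\pi\phi=E[\phi(X)\mid T=t]$ almost surely. The exact observations form an infinite sample from a law equivalent to the true $\pi$, so (a) holds. The law of the observation is thus estimated consistently whenever Condition 5 holds.

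## Acknowledgment

The covering argument in Theorem 1 is Wald's [18]. Comparing the estimate with a mixture is an idea of Wang [19], Pfanzagl [13] and van de Geer [15]; here the second component of the mixture is built from the sample by Lemma 1. The element $r^*$ is the numéraire of Kardaras [7], which Larsson, Ramdas and Ruf [9] connect with reverse information projections. The inequality in Lemma 2 is an infinite-sample analogue of Lindsay's gradient condition [10].

## Bibliography

[1] Barlow, R. E., Bartholomew, D. J., Bremner, J. M. and Brunk, H. D. *Statistical Inference under Order Restrictions*. Wiley, 1972.

[2] Bertsekas, D. P. and Shreve, S. E. *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, 1978.

[3] Boyles, R. A., Marshall, A. W. and Proschan, F. Inconsistency of the maximum likelihood estimator of a distribution having increasing failure rate average. *Ann. Statist.*, 13, pp. 413–417, 1985.

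[4] Crawford, G. B. Maximum likelihood estimation: a practical theorem on consistency of the nonparametric maximum likelihood estimates with applications. Boeing document D1-82-0599, 1967.

[5] Dupuis, P. and Ellis, R. S. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

[6] Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, pp. 13–30, 1963.

[7] Kardaras, C. Numéraire-invariant preferences in financial modeling. *Ann. Appl. Probab.*, 20, pp. 1697–1728, 2010.

[8] Kiefer, J. and Wolfowitz, J. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.*, 27, pp. 887–906, 1956.

[9] Larsson, M., Ramdas, A. and Ruf, J. The numeraire e-variable and reverse information projection. *Ann. Statist.*, 53, 2025.

[10] Lindsay, B. G. The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, 11, pp. 86–94, 1983.

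[11] Maathuis, M. H. and Wellner, J. A. Inconsistency of the MLE for the joint distribution of interval censored survival times and continuous marks. *Scand. J. Statist.*, 35, pp. 83–103, 2008.

[12] Perlman, M. D. On the strong consistency of approximate maximum likelihood estimators. *Proc. Sixth Berkeley Symp.*, 1, pp. 263–281, 1972.

[13] Pfanzagl, J. Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. *J. Statist. Plann. Inference*, 19, pp. 137–158, 1988.

[14] Strassen, V. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36, pp. 423–439, 1965.

[15] van de Geer, S. Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.*, 21, pp. 14–44, 1993.

[16] van der Vaart, A. W. and Wellner, J. A. Existence and consistency of maximum likelihood in upgraded mixture models. *J. Multivariate Anal.*, 43, pp. 133–146, 1992.

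[17] van der Vaart, A. W. and Wellner, J. A. Preservation theorems for Glivenko–Cantelli and uniform Glivenko–Cantelli classes. *High Dimensional Probability II*, Birkhäuser, pp. 115–133, 2000.

[18] Wald, A. Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.*, 20, pp. 595–601, 1949.

[19] Wang, J.-L. Strong consistency of approximate maximum likelihood estimators with applications in nonparametrics. *Ann. Statist.*, 13, pp. 932–946, 1985.
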